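# The Price of Privately Releasing Any Family of Contingency Tables and the Discrepancy of Random Matrices with Correlated Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical agency publishes a chosen family of marginal tables, in which some attributes occur far more often than others. We determine how many records such a release needs in order to be both private and accurate.

Consider any family of tables on $d$ binary attributes, each table involving at most $k$ of them, where $k$ is a constant. Suppose attribute $v$ occurs in $\Delta_v$ tables and every cell must be correct to within $\alpha n$. Put $N_v=\alpha^{-2}\ln(1+\alpha\sqrt{\Delta_v})$. We prove the following.

- Under $\rho$-concentrated differential privacy, protecting attribute $v$ alone takes $\Theta(N_v/\sqrt\rho)$ records, and protecting whole rows takes $\Theta(\sqrt{\sum_vN_v^2/\rho})$. Thus the price of differential privacy is the Euclidean sum of the prices of the single-attribute reconstruction attacks. It depends on the family only through its degrees.
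- Under $(\epsilon,\delta)$-differential privacy, the Euclidean norm is replaced by a mixture of the $\ell_1$ and $\ell_2$ norms. The bound is tight up to constants for every family when $\delta$ is polynomially small in $\epsilon n$. For the family of all $k$-attribute tables it stays tight down to $\delta=0$.
- Both results rest on a new bound for random matrices with correlated rows. Any collection of low-degree parities, evaluated at random points, has the same order of discrepancy as a matrix of independent signs, after at most half of the points are discarded.

## 1 Introduction

Kasiviswanathan, Rudelson, Smith and Ullman [14] asked how much distortion a private release of marginal tables must contain. They studied the family of all $k$-attribute tables and gave two kinds of lower bound, by unrelated methods. The first is a reconstruction attack in the style of Dinur and Nissim [6]. It recovers one sensitive column when the others are known, unless the distortion is about $\min\{\sqrt n,d^{(k-1)/2}\}$. The second shows that differential privacy needs distortion at least about $\min\{\sqrt n,d^{k/2}\}$. They also asked which properties of a set of queries are responsible for its price.

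Later work settled the family of all tables up to logarithmic factors [4, 12]. Actual releases, however, consist of selected tables. For these, the known general theorems lose a power of $d$, lose a factor $1/\alpha$, or require a very large database (Section 1.3).

We answer the question of [14] for every family of tables of bounded order. The answer also connects their two kinds of lower bound. The attacks on the $d$ individual columns can all be run on one database, their costs add in squares, and a matching algorithm shows that there is no other obstruction.

### 1.1 Our Contributions

A database has $n$ rows in $\{\pm1\}^d$. Let $\mathcal H$ be a family of distinct nonempty subsets of $[d]$, each of size at most $k$. The table of $T\in\mathcal H$ counts the rows showing each pattern on $T$. An algorithm is *$\alpha$-accurate* if, on every database, with probability at least $0.99$, it reports all cells of all these tables to within $\alpha n$.

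Let $\Delta_v$ be the number of tables containing $v$, and order the attributes so that $\Delta_1\ge\dots\ge\Delta_d\ge1$. Define
$$N(\Delta)=\frac{\ln(1+\alpha\sqrt\Delta)}{\alpha^2},\qquad N_v=N(\Delta_v).$$
Throughout, $c$ and $C$ are positive constants depending only on $k$. We assume that $\alpha$ is below such a constant and that $0<\rho,\epsilon\le1$.

**(1) Concentrated Privacy.** The statement is cleanest for zero-concentrated differential privacy (zCDP).

**Theorem 1.1.** *Let $\|N\|=(\sum_vN_v^2)^{1/2}$. An $\alpha$-accurate $\rho$-zCDP algorithm for $\mathcal H$ exists if $n\ge C\|N\|/\sqrt\rho$, and only if $n\ge c\|N\|/\sqrt\rho$. If privacy is required only for changes to column $v$, the same holds with $N_v$ in place of $\|N\|$.*

**(2) Approximate and Pure Privacy.** Let $\lambda=\min\{d,\lceil\ln(1/\delta)\rceil\}$, so that $\lambda=d$ when $\delta=0$. Put
$$P=\sum_{v\le\lambda}N_v+\Big(\lambda\sum_{v>\lambda}N_v^2\Big)^{1/2}.$$

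**Theorem 1.2.**

*(a) If $0\le\delta\le1/2$ and $\epsilon n\ge CP$, there is an $\alpha$-accurate $(\epsilon,\delta)$-differentially private algorithm for $\mathcal H$.*

*(b) If such an algorithm exists and $0\le\delta\le(10n)^{-3}$, then*
$$\epsilon n\ \ge\ c\,\Big(j\sum_{v\ge j}N_v^2\Big)^{1/2}\quad\text{for every }1\le j\le\lambda, \tag{1}$$
*and*
$$\epsilon n\ \ge\ \frac{c\,P}{\ln\big(2+\lambda/\ln(2+\epsilon n)\big)}. \tag{2}$$

The denominator in (2) is constant when $\delta\ge(\epsilon n)^{-O(1)}$. When all degrees are equal, (1) with $j=\lceil\lambda/2\rceil$ matches (a) however small $\delta$ is.

**Corollary 1.3.** *For $0\le\delta\le(10n)^{-3}$, the number of records necessary and sufficient for releasing all $k$-attribute tables is*
$$\Theta\!\left(\frac{\sqrt{d\,\min\{d,\ln(1/\delta)\}}}{\epsilon\,\alpha^2}\ \ln\big(1+\alpha\,d^{(k-1)/2}\big)\right).$$

| Privacy guarantee | Sufficient $n$, up to constants | Tightness |
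|---|---|---|
| $\rho$-zCDP for column $v$ | $N_v/\sqrt\rho$ | always tight |
| $\rho$-zCDP | $\lVert N\rVert/\sqrt\rho$ | always tight |
| $(\epsilon,\delta)$, with $(\epsilon n)^{-O(1)}\le\delta\le(10n)^{-3}$ | $P/\epsilon$ | always tight |
| $(\epsilon,\delta)$, with any smaller $\delta\ge0$ | $P/\epsilon$ | tight for equal degrees, otherwise within $O(\log2\lambda)$ |

*Table 1: The price of releasing an arbitrary family of tables.*

**(3) Random Matrices with Correlated Rows.** The attack of [14] uses the least singular value of a row product. To capture the logarithm in $N_v$, we need a discrepancy bound instead, and we need it for an arbitrary subset of the rows of the product. Theorem 2.1 gives the optimal such bound. Its proof exposes the columns one at a time and skips the few that would spoil concentration.

### 1.2 Significance of the Bounds

**The "dimension" of a family of tables.** For bounded order, the parameter sought in [14] is the degree sequence. Two families with the same degrees have the same price in the first three rows of Table 1, whatever their expansion, girth or treewidth.

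**The cost of one more table.** While an attribute lies in fewer than $\alpha^{-2}$ tables, each new table adds about $\alpha^{-2}$ to $N_v^2$, as it would under independent noise. Beyond that point $N_v$ grows only logarithmically. This transition happens separately for each attribute.

**What is not settled.** Our constants depend on $k$, and we treat maximum error rather than average error. For very small $\delta$ and uneven degrees, the gap in the last row of Table 1 remains. The algorithms are not efficient in general.

### 1.3 Known Bounds

*All $k$-attribute tables.* Private multiplicative weights [12, 11] needs $O(\sqrt{d\ln(1/\delta)}\,\ln d/(\epsilon\alpha^2))$ records. Bun, Ullman and Vadhan [4] proved a lower bound $\widetilde\Omega(\sqrt d/\alpha^2)$ in the appropriate range of $\alpha$, by composing reconstruction with fingerprinting. Their paper is the closest earlier work, and we use their composition idea. For $k=1$, Corollary 1.3 is known from [25, 10, 5]. Nikolov [20] determined the average error under pure privacy.

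*Worst-case workloads.* Lyu and Talwar [17] constructed workloads for which multiplicative weights is optimal. Fitzsimons [9] obtained the $\alpha^{-2}$ rate for maximum error under pure privacy, and Zou [27] gave a polynomial-time mechanism. These results do not identify the price of a given family.

*A given workload.* The average-error characterizations in [21, 19] lose a power of the logarithm of the universe size, which here is a power of $d$. The zCDP bounds of [2] lose a factor $1/\alpha$. The bounds of [8] apply to very large databases. The best Gaussian factorization mechanism for a family of tables is known [15], but such mechanisms do not benefit from the transition described above.

### 1.4 Preliminaries

Neighboring databases differ in one row. An algorithm is $(\epsilon,\delta)$-differentially private if its output laws $p,p'$ on neighbors satisfy $p(B)\le e^\epsilon p'(B)+\delta$ for all events $B$. It is $\rho$-zCDP if their Rényi divergence of each order $\gamma>1$ is at most $\gamma\rho$.

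We use four facts about zCDP from [3]:

- The KL divergence on neighbors is at most $\rho$.
- The parameters add under composition.
- Groups of $s$ rows have parameter $s^2\rho$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.

Under $(\epsilon,\delta)$-privacy, groups of $s$ rows have parameters $(s\epsilon,se^{s\epsilon}\delta)$.

The function $N$ is increasing and concave, $N(0)=0$, and $N(\Delta)^2/\Delta$ is nonincreasing. For $\Delta\ge1$ we have $1/(2\alpha)\le N(\Delta)\le\sqrt\Delta/\alpha$. Changing $\alpha$ or $\Delta$ by a constant factor changes $N$ by a constant factor. An unmarked norm is the Euclidean or operator norm. The function $\psi$ clips a real number, or each coordinate of a vector, to $[-1,1]$.

**Parities.** Write $\chi_T(x)=\prod_{v\in T}x_v$. The sum of $\chi_T$ over the rows is a signed sum of at most $2^k$ cells. After rescaling $\alpha$, we may therefore take *accurate*, in Sections 2 and 4, to mean that all these sums for $T\in\mathcal H$ are estimated to within $\alpha n$ with probability $0.99$. We call this event *success*. Rows that are fixed in advance contribute known amounts, which we subtract without comment.

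### 1.5 Organization of the Paper

Section 2 states the matrix theorem and derives the attack on one column. Section 3 proves the matrix theorem. Section 4 proves the lower bounds for whole rows. Appendices A and B prove the upper bounds.

## 2 Lower Bounds for Attribute Privacy

Let $\mathcal R$ be a family of $\Delta$ distinct sets of size at most $k$. Let $z_1,\dots,z_M$ be independent uniform points of the cube. Let $W$ be the $\Delta\times M$ matrix with columns $\phi_i=(\chi_R(z_i))_{R\in\mathcal R}$, and let $W_G$ be its restriction to a set $G$ of columns.

**Theorem 2.1 (Discrepancy).** *There are $c_0\le1$ and $C_0\ge3$, depending only on $k$, for which the following holds. With probability at least $1/2$, there is a set $G\subseteq[M]$ with $|G|\ge M/2$ such that:*

*(a) $\|W_G\|\le15(\sqrt M+\sqrt\Delta)$.*

*(b) If $\Delta\ge C_0M$, then every $u\in[-1,1]^G$ with $\|u\|_1\ge|G|/20$ satisfies*
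$$\|W_Gu\|_\infty\ \ge\ c_0\sqrt{M\min\{M,\ln(\Delta/M)\}}.$$

By Spencer's theorem [24], no sign matrix can beat (b) by more than a constant factor. For full row products, spectral and $\ell_1$ estimates were given in [14, 23], with logarithmic or iterated logarithmic losses. The proof of Theorem 2.1 is in Section 3. Its use for reconstruction follows [6, 18].

**Proposition 2.2.** *Suppose an algorithm is accurate, and changing one entry of column $v$ moves its output law by at most $3/4$ in total variation. Then $n\ge cN_v$.*

*Proof.* An independent uniform entry of column $v$ cannot be guessed with probability above $7/8$, even given the rest of the database. One entry changes a parity sum by $2$, so $\alpha n\ge1$. This settles the case $\Delta_v<C_0$.

Otherwise apply Theorem 2.1 with $\mathcal R=\{T\setminus\{v\}:v\in T\in\mathcal H\}$ and $M=\min\{n,\lfloor\Delta_v/C_0\rfloor\}$. Use the points $z_i$ as the other attributes of the first $M$ rows. Put uniform signs $x$ in column $v$ on $G$, and fix everything else.

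The attacker outputs any sign vector $\hat x$ for which $W_G\hat x$ is within $\alpha n$ of the estimates. On success, $u=(\hat x-x)/2$ has $\|W_Gu\|_\infty\le\alpha n$. If $\alpha n$ were below the threshold in (b), the attacker would recover an expected fraction at least $0.99\cdot0.95>7/8$ of the signs. Hence
$$\alpha n\ge c_0\sqrt{M\min\{M,\ln(\Delta_v/M)\}}.$$

If $M<n$, this gives $n\ge c\sqrt{\Delta_v}/\alpha\ge cN_v$. If $M=n$, then, as $\alpha<c_0$, it gives $\alpha^2n\ge c\ln(\Delta_v/n)\ge c$. Therefore
$$\ln(\alpha^2\Delta_v)=\ln(\alpha^2n)+\ln(\Delta_v/n)\le C\alpha^2n,$$
and again $N_v\le Cn$. □

## 3 Lower Bounding the Discrepancy: Proof of Theorem 2.1

We show that, uniformly in $u$, the coordinates of $Wu$ have tails like those of $\sum_iu_i\xi_i$. Here and below, the $\xi_i$ are independent uniform signs.

### 3.1 Norm Estimates

Distinct parities are orthonormal, so $\mathbb E\langle a,\phi_i\rangle^2=\|a\|^2$. Symmetrization and the contraction principle [16] give
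$$\mathbb E\|W\|_{\infty\to2}=\mathbb E\sup_{\|a\|\le1}\sum_i|\langle a,\phi_i\rangle|\le M+2\,\mathbb E\Big\|\sum_i\xi_i\phi_i\Big\|\le M+2\sqrt{M\Delta}.$$
With probability at least $3/4$, the norm is at most four times this.

The little Grothendieck theorem, in Pietsch's form (see [26]), supplies a probability vector $w$ with
$$\|Wu\|^2\le\tfrac\pi2\|W\|_{\infty\to2}^2\sum_iw_iu_i^2\quad\text{for all }u.$$
The set $G=\{i:w_i\le2/M\}$ has at least $M/2$ elements and satisfies (a).

### 3.2 Comparison with Independent Signs

Assume $\Delta\ge C_0M$ and put $\gamma=(M/\Delta)^{1/(4k+2)}$. We can make $\gamma$ as small as we wish by enlarging $C_0$.

**Lemma 3.1.** *Fix a $1$-Lipschitz function $F$. With probability at least $1/2$, (a) holds and every $u\in[-1,1]^M$ supported on $G$ satisfies*
$$\Big|\frac1\Delta\sum_RF\big((Wu)_R\big)-\mathbb E_\xi F\Big(\sum_iu_i\xi_i\Big)\Big|\le63\gamma\sqrt M.$$

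*Proof.* First fix $u$ in the grid $(\gamma\mathbb Z\cap[-1,1])^M$. We maintain a vector $Y$, initially $0$, and a set $B$, initially $[M]$. Put
$$\Psi=\frac1\Delta\sum_R\mathbb E_\xi F\Big(Y_R+\sum_{l\in B}u_l\xi_l\Big).$$

Reveal $z_1,z_2,\dots$ in order. To *accept* $i$ means to add $u_i\phi_i$ to $Y$ and delete $i$ from $B$. Every function of one sign is affine, so acceptance would change $\Psi$ by
$$Q_i(z_i)=\frac1\Delta\sum_Rb_R\chi_R(z_i),$$
where the coefficients satisfy $|b_R|\le1$ and are determined by the past. We accept $i$ if $|Q_i(z_i)|\le\gamma^{-2k}\Delta^{-1/2}$. Otherwise we skip it and change nothing. In total, $\Psi$ moves by at most $M\gamma^{-2k}\Delta^{-1/2}=\gamma\sqrt M$.

A nonzero polynomial $Q$ of degree at most $k$ on the cube satisfies
$$\Pr[|Q|\ge t\|Q\|_{L_2}]\le\exp\big(-kt^{2/k}/(2e)\big)\quad\text{for }t\ge(2e)^{k/2}$$
[22, Theorem 9.23]. Since $\|Q_i\|_{L_2}\le\Delta^{-1/2}$, each index is skipped with conditional probability at most $\exp(-\gamma^{-4}/6)$. So the final set $B$ has size at least $\gamma^2M$ with probability at most $2^M\exp(-M\gamma^{-2}/6)$. The grid has at most $(3/\gamma)^M$ points. With probability at least $3/4$, therefore, $|B|<\gamma^2M$ for every grid point.

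Suppose this event and (a) both hold. For $u'$ supported on $G$,
$$\frac1\Delta\|Wu'\|_1\le30\|u'\|,\qquad\mathbb E\Big|\sum_iu_i'\xi_i\Big|\le\|u'\|. \tag{3}$$
For a grid point $u$ supported on $G$, apply (3) to its restriction to $B$. This shows that the final $\Psi$ is within $31\gamma\sqrt M$ of $\frac1\Delta\sum_RF((Wu)_R)$. The initial $\Psi$ is $\mathbb EF(\sum u_i\xi_i)$. Rounding a general $u$ toward zero onto the grid costs another $31\gamma\sqrt M$, by (3) again. □

### 3.3 Putting Together the Proof

Let $r=\min\{M,\lfloor\ln(1/\gamma)/5\rfloor\}\ge1$ and $t=\sqrt{rM}/240$. Apply Lemma 3.1 with $F(y)=(|y|-t)_+$.

Let $u$ be as in (b), so that $\|u\|_1\ge M/40$. The function $u\mapsto\mathbb EF(\sum u_i\xi_i)$ is convex and invariant under permutations and sign changes. Its value at $u$ is therefore at least $\mathbb EF(\frac1{40}\sum_{i\le M}\xi_i)$.

Split $[M]$ into $r$ groups, each of size at least $M/(2r)$. By the Paley–Zygmund inequality, a sum of $g$ signs is at least $\sqrt g/2$ with probability at least $3/32>1/11$. Hence $\sum_i\xi_i\ge\sqrt{rM}/3=80t$ with probability at least $11^{-r}\ge\sqrt\gamma$. It follows that
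$$\mathbb EF\Big(\sum_iu_i\xi_i\Big)\ge t\sqrt\gamma>63\gamma\sqrt M.$$
By Lemma 3.1, some $F((Wu)_R)$ is positive. Thus $\|Wu\|_\infty>t$, which proves (b). □

## 4 Lower Bounds for Differential Privacy

### 4.1 Attacking All Columns at Once

**Proposition 4.1.** *Let $n\ge32$ and $\tilde N_v=\min\{N_v,n\}$. Let $\kappa\ge0$ be arbitrary. If an accurate algorithm is $\kappa$-zCDP, or is $(\kappa,\delta)$-private with $\delta\le c/n^2$, then*
$$\sum_v\tilde N_v^2\le C(1+\kappa)n^2.$$

An attack on column $v$ needs the attributes that share its tables to be constant on groups of rows. The right group size depends on $\Delta_v$, so different attacks compete for the same attributes. We resolve this by assigning roles at random.

**Types and roles.** Let $A$ be a large constant depending on $k$. Attribute $v$ has *type* $0$ if $\alpha^2\Delta_v\le A$. Otherwise its type is $j=\lfloor\log_2\ln(\alpha^2\Delta_v)\rfloor\ge1$. Put
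$$M_0=n,\qquad M_j=\min\{n,\lfloor c_0^22^j/(9\alpha^2)\rfloor\}\quad(j\ge1).$$
For each $j$, fix $M_j$ disjoint groups of $\lfloor n/M_j\rfloor$ rows.

Independently, and regardless of its type, give each attribute one of the following roles:

- *secret*, with probability $1/4$;
- *constant*, with probability $1/4$;
- *$j$-public*, with probability $2^{-j-2}$, for each $j\ge0$.

A constant attribute equals $1$ in every row. A $j$-public attribute takes an independent uniform sign on each of the $M_j$ groups, and equals $1$ on leftover rows.

**Lemma 4.2.** *Let $v$ have type $j$ and put $\tau=2^{-j-2}$. With probability at least $c$ over the roles, $v$ is secret and there is a family $\mathcal R_v$ of at least $\tau^{2k}\Delta_v/2$ distinct sets of $j$-public attributes with the following property. For each $R\in\mathcal R_v$, some $T\in\mathcal H$ consists of $R$, $v$ and constant attributes.*

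*Proof.* We pass to a spread subfamily, as in [1]. For a set $K$ not containing $v$, let
$$\mathcal F_K=\{T\setminus(K\cup\{v\}):K\cup\{v\}\subseteq T\in\mathcal H\}.$$
Choose $K$ to maximize $\tau^{-|K|}|\mathcal F_K|$, and write $f=|\mathcal F_K|$. Then $f\ge\tau^k\Delta_v$, and any set $J$ lies in at most $\tau^{|J|}f$ members of $\mathcal F_K$.

Let $\mathcal R_v$ consist of the members that are entirely $j$-public, and put $X=\sum_{R\in\mathcal R_v}\tau^{-|R|}$. Then $\mathbb EX=f$ and
$$\mathbb EX^2=\sum_{R,R'\in\mathcal F_K}\tau^{-|R\cap R'|}\le\sum_R\sum_{J\subseteq R}\tau^{-|J|}\tau^{|J|}f\le2^kf^2.$$
By Paley–Zygmund, $X\ge f/2$ with probability at least $2^{-k-2}$, and then $|\mathcal R_v|\ge\tau^kf/2$. Independently, with probability at least $4^{-k}$, the attribute $v$ is secret and all of $K$ is constant. □

Let $\eta=\max\{1,\alpha n\}$. If $v$ has type $0$, shrink $\mathcal R_v$ to size
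$$m=\min\{|\mathcal R_v|,\ \lfloor\eta^2\rfloor,\ \lfloor(n/(32\eta))^2\rfloor\}.$$
Then $1\le m\le n$. For type $0$ we have $N_v\le\min\{\sqrt{\Delta_v}/\alpha,\ C/\alpha^2\}$. Whichever of the three terms equals $m$, it follows that
$$n\sqrt m/\eta\ge c\tilde N_v. \tag{4}$$

Call $v$ *exposed* if the event of Lemma 4.2 occurs and the matrix $W$ of $\mathcal R_v$, evaluated on the $M_j$ groups, satisfies the conclusion of Theorem 2.1. Each attribute is exposed with probability at least $c$. We can therefore fix the roles and the public values so that
$$S:=\sum_{v\text{ exposed}}\tilde N_v^2\ \ge\ c\sum_v\tilde N_v^2. \tag{5}$$
Set the unexposed secret columns to $1$. Draw the exposed columns independently, as in the next lemma.

**Lemma 4.3.** *Each exposed column $v$ can be drawn so that, given a random parameter $\theta_v$, its entries $x_{iv}$ are independent with means $p_{iv}$, and so that the following holds. There are coefficients $a_{iv}$, depending only on the output and on the rows other than $i$, with*
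$$\sum_ia_{iv}^2\le Cn\ \text{ always},\qquad\mathbb E\sum_ia_{iv}(x_{iv}-p_{iv})\ge c\tilde N_v.$$

*Proof.* We omit the subscript $v$. Outside the groups indexed by $G$, set $x_i=p_i=1$ and $a_i=0$. Let $y$ be the vector of estimates for the tables supplied by $\mathcal R_v$. Given the column $x$, the parameter $\theta$ is independent of the output.

**Case 1: type $j\ge1$.** Write $M=M_j$ and $t=\lfloor n/M\rfloor$. For large $A$ we have $|\mathcal R_v|/M\ge\exp(2^{j-1})\ge C_0$. By the choice of $M$, the threshold in Theorem 2.1(b) then exceeds $2\alpha M\ge\alpha n/t$.

Draw $\theta$ uniformly from $[-1,1]^G$, and give the entries of group $b$ mean $\theta_b$. Let $\bar x$ be the vector of group averages. Let $\hat\theta$ be the shortest vector in $[-1,1]^G$ with $\|tW_G\hat\theta-y\|_\infty\le\alpha n$, or $0$ if there is none. On success, Theorem 2.1(b) applied to $(\hat\theta-\bar x)/2$ gives $\|\hat\theta-\bar x\|_1\le|G|/10$.

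Put $a_i=\hat\theta_b$ for $i$ in group $b$. Laplace's rule of succession gives $\mathbb E[\theta_b\mid x]=\sum_{i\in b}x_i/(t+2)$. This yields the fingerprinting identity of [7],
$$\mathbb E\Big[\sum_{i\in b}(x_i-\theta_b)\,\Big|\,x\Big]=2\,\mathbb E[\theta_b\mid x].$$
Since $\mathbb E\langle\bar x,\theta\rangle=|G|/3$,
$$\mathbb E\sum_ia_i(x_i-p_i)=2\,\mathbb E\langle\hat\theta,\theta\rangle\ge2|G|\big(\tfrac13-\tfrac1{10}-\tfrac2{100}\big)\ge M/5.$$
Finally, $N_v\le2^{j+1}/\alpha^2$, so $M\ge c\tilde N_v$.

**Case 2: type $0$.** The groups are now single rows. Draw a standard Gaussian $\theta\in\mathbb R^m$, and put $p_i=\tanh(\langle\theta,\phi_i\rangle/\sqrt m)$ for $i\in G$. The gradient of the logarithm of the posterior density has mean zero. As in [13], this gives
$$\mathbb E\Big[\frac1{\sqrt m}\sum_{i\in G}(x_i-p_i)\phi_i-\theta\ \Big|\ x\Big]=0. \tag{6}$$

Let $r=y-\sum_{i\in G}x_i\phi_i$ be the error vector. For $i\in G$ define
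$$a_i=\frac1{\sqrt m}\Big\langle\psi\Big(\frac{r+x_i\phi_i}{2\eta}\Big),\phi_i\Big\rangle,\qquad a_i^0=\frac1{\sqrt m}\Big\langle\psi\Big(\frac r{2\eta}\Big),\phi_i\Big\rangle.$$
The vector $r+x_i\phi_i$ is determined by $y$ and the other rows. Theorem 2.1(a) gives $\sum_i(a_i^0)^2\le900n$. Also $|a_i-a_i^0|\le\sqrt m/(2\eta)\le1$. Hence $\sum_ia_i^2\le Cn$.

By (6),
$$\mathbb E\sum_{i\in G}a_i^0(x_i-p_i)=\mathbb E\langle\psi(r/(2\eta)),\theta\rangle\ge-m.$$
Because $\psi$ is monotone, $(a_i-a_i^0)(x_i-p_i)$ is always nonnegative. On success no clipping occurs, and it equals $|x_i-p_i|\sqrt m/(2\eta)$.

For a standard normal $g$ we have $\mathbb E|x_i-p_i|=\mathbb E(1-\tanh^2g)\ge0.27$. Failure accounts for at most $0.02$ of this. Therefore
$$\mathbb E\sum_ia_i(x_i-p_i)\ge\frac{n\sqrt m}{16\eta}-m\ge\frac{n\sqrt m}{32\eta},$$
and (4) finishes the proof. □

*Proof of Proposition 4.1.* With sums over exposed $v$, define
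$$V_i=\sum_v\tilde N_v^2a_{iv}^2,\qquad Z_i=V_i^{-1/2}\sum_v\tilde N_va_{iv}(x_{iv}-p_{iv}),$$
and let $Z_i=0$ if $V_i=0$. Lemma 4.3 and Cauchy–Schwarz give
$$cS\le\mathbb E\sum_i\sqrt{V_i}\,Z_i\le\sqrt{CnS}\,\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}. \tag{7}$$

Define $Z_i'$ in the same way, but from the output on the database with row $i$ replaced by a fixed row. Condition on the parameters, the other rows and this output. The coefficients are then fixed, and the $x_{iv}$ are independent with means $p_{iv}$. By Hoeffding's lemma, $Z_i'$ is $1$-subgaussian. In particular, $\Pr[Z_i'^2>t]\le2e^{-t/2}$ and $\mathbb Ee^{Z_i'^2/4}\le\sqrt2$.

Under $\kappa$-zCDP, the variational formula for KL divergence gives $\mathbb EZ_i^2\le4\kappa+2$.

Under $(\kappa,\delta)$-privacy, $\Pr[Z_i^2>t]\le\min\{1,2e^{\kappa-t/2}\}+\delta$. By Cauchy–Schwarz, $Z_i^2$ is at most four times the number of exposed attributes. That number is at most $S$, since each $\tilde N_v\ge1$. Integrating gives $\mathbb EZ_i^2\le2\kappa+4+4\delta S$.

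So (7) yields $S\le Cn^2(1+\kappa+\delta S)$, with $\delta=0$ in the zCDP case. The last term is absorbed when $\delta\le c/n^2$. Now use (5). □

### 4.2 A Stronger Bound for the First Attributes

On about $\ln(\epsilon n)$ attributes, the costs add linearly. To see this, we extract instance-independent noise from an arbitrary algorithm.

**Proposition 4.4.** *Suppose an accurate algorithm is $(\epsilon,\delta)$-private with $\delta\le1/n$. Let $L\le d$ satisfy $4^L\le\epsilon n$, and let $\Delta_v'$ count the tables with $v\in T\subseteq[L]$. Then*
$$\sum_{v\le L}\min\{\sqrt{\Delta_v'}/\alpha,\ n\}\le C\epsilon n.$$

*Proof.* Put $\eta=\alpha n$. For a set $U\subseteq[L]$ and $v\in U$, consider the $m_v$ tables $T\subseteq[L]$ with $T\cap U=\{v\}$. A uniformly random $U$ retains each pair $(v,T)$ with probability at least $2^{-k}$. By concavity, some $U$ satisfies
$$\sum_{v\in U}\min\{\sqrt{m_v}/\eta,1\}\ge2^{-k}\sum_{v\le L}\min\{\sqrt{\Delta'_v}/\eta,1\}.$$

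Fix the attributes outside $[L]$, and write a row as $(x,z)$ with $x\in\{\pm1\}^U$. Its retained parities form a vector $\phi(x,z)=(x_v\phi_v(z))_{v\in U}$, where $\phi_v(z)$ lists $m_v$ distinct parities of $z$.

Let $H=\lfloor n/2^L\rfloor$. For each $(x,z)$ independently, draw $h_{x,z}$ uniformly from $\{1,\dots,H\}$. Include $h_{x,z}$ copies of $(x,z)$ and $H-h_{x,z}$ copies of $(-x,z)$, and pad with fixed rows. Let $r$ be the algorithm's error vector on this random database.

Decreasing $h_{x,z}$ by one changes one row, lowers the true answer by $2\phi(x,z)$, and moves the law of $h$ by $1/H$ in total variation. So every $[0,1]$-valued function $g$ satisfies
$$\mathbb E\,g(r+2\phi(x,z))\le e^\epsilon\,\mathbb E\,g(r)+3/H+\delta. \tag{8}$$

Put $b_v(r_v)=\psi\big(\langle r_v,\phi_v(z)\rangle/(4\eta\sqrt{m_v})\big)$, with $b_v=0$ if $m_v=0$. Apply (8) to $g(r)=\prod_v(1+x_vb_v(r_v))/2$ and sum over $x$. On the right, these functions sum to $1$. On the left, they sum to $\prod_v(1+\zeta_v)$, where
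$$\zeta_v=\tfrac12\big[b_v(r_v+2\phi_v(z))-b_v(r_v-2\phi_v(z))\big]\ge0.$$
Hence
$$\sum_v\mathbb E\zeta_v\le e^\epsilon-1+2^L(3/H+\delta)\le9\epsilon.$$

Now average over a uniform $z$, independent of $r$. On success, $\mathbb E_z\langle r_v,\phi_v(z)\rangle^2\le\eta^2m_v$. So $|\langle r_v,\phi_v(z)\rangle|\le2\eta\sqrt{m_v}$ with probability at least $1/2$. On that event, $\zeta_v\ge\frac12\min\{\sqrt{m_v}/\eta,1\}$. Multiplying the resulting inequality by $n$ proves the claim. □

### 4.3 Getting the Privacy Parameters into the Bounds

For $1\le s\le n$, define an algorithm on $n'=\lfloor n/s\rfloor$ rows by copying each row $s$ times, padding, and dividing the estimates by $s$. It is $2\alpha$-accurate, and its privacy parameters are those for groups of size $s$. Taking $s$ large to gain the dependence on $\delta$ is an idea of Steinke and Ullman [25].

*Proof of the lower bounds in Theorems 1.1 and 1.2.* In the zCDP case write $\epsilon=\sqrt\rho$.

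**Step 1.** Take $s=\min\{n,\lfloor1/\epsilon\rfloor\}$. The new algorithm is $1$-zCDP or $(1,0.003)$-private. In both cases its output laws on neighbors are within $3/4$ in total variation.

Proposition 2.2 gives $n'\ge cN_v\ge c/\alpha\ge32$ for each protected $v$. In particular $s\ne n$, so $n'\le2\epsilon n$ and
$$c/\alpha\le N_v\le Cn'\le C\epsilon n. \tag{9}$$
This proves the single-column bound in Theorem 1.1.

Whenever $s\epsilon\le\frac16\ln(1/\delta)$, the new parameter $\delta'=se^{s\epsilon}\delta$ satisfies $n'^2\delta'\le n^2\delta^{5/6}\le n^{-1/2}$. By (9), this is small enough for Proposition 4.1. The condition holds for the present $s$, and $\min\{N_v,n'\}\ge cN_v$. We obtain $\|N\|\le C\epsilon n$. This proves the lower bound in Theorem 1.1, and it proves (1) for bounded $j$.

**Step 2.** Let $C_*\ge3$ be the constant of Proposition 4.1, enlarged to allow accuracy $2\alpha$. For $4C_*\le j\le\lambda$, take
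$$s=\min\{\lfloor j/(4C_*\epsilon)\rfloor,\ \lfloor n/32\rfloor\}.$$
Then $s\epsilon\le\frac16\ln(1/\delta)$, and Proposition 4.1 gives
$$\sum_v\min\{N_v,n'\}^2\le jn'^2/2.$$
This forces $N_j<n'$. Since $N_j\ge1/(2\alpha)>64$, the minimum defining $s$ is attained by its first term. Hence $n'\le C\epsilon n/j$. We conclude that $\sum_{v\ge j}N_v^2\le jn'^2\le C(\epsilon n)^2/j$, which is (1).

Applying (1) at $\lceil j/2\rceil$ also gives
$$jN_j\le C\epsilon n\qquad(j\le\lambda). \tag{10}$$

**Step 3.** Let $L=\min\{d,\lfloor\log_4(\epsilon n)\rfloor\}$, so that $1\le L\le\lambda$. Proposition 4.4 and (9) give $\sum_{v\le L}N(\Delta_v')\le C\epsilon n$.

It remains to account for tables that leave $[L]$. Put $\bar\Delta=L^{-1}\sum_{v>L}\Delta_v$. Then $\sum_{v\le L}(\Delta_v-\Delta_v')\le kL\bar\Delta$. Subadditivity and concavity of $N$ give
$$\sum_{v\le L}N_v\le C\epsilon n+\sqrt k\,L\,N(\bar\Delta).$$

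If $\bar\Delta\le\Delta_L$, the last term is at most $C\epsilon n$ by (10). Otherwise, monotonicity of $N(\Delta)^2/\Delta$ gives $LN(\bar\Delta)^2\le\sum_{v>L}N_v^2$, and the last term is at most $C\epsilon n$ by (1).

Finally, (10) bounds $\sum_{L<v\le\lambda}N_v$ by $C\epsilon n\ln(\lambda/L)$, and (1) bounds the second term of $P$ by $C\epsilon n$. These three estimates prove (2). □

## A Upper Bounds for Concentrated Privacy

Represent a database on a finite universe $\mathcal X$ by its histogram $h$. Let $\mathcal U$ be the convex hull of the differences $e_x-e_{x'}$ of standard basis vectors.

Consider a family of positive probability densities $p_h$, defined and twice continuously differentiable for *all* $h\in\mathbb R^{\mathcal X}$. Call it *$\mu$-smooth* if
$$\frac{d^2}{dt^2}\ln p_{h+tu}(\omega)\ge-\mu^2\quad\text{for all }h,\ \omega\text{ and }u\in\mathcal U.$$
Convexity of $\ln p_{h+tu}+\mu^2t^2/2$ gives
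$$p_{h+tu}\le p_h^{1-t/s}\,p_{h+su}^{t/s}\,e^{\mu^2t(s-t)/2}\qquad(0\le t\le s). \tag{11}$$
Take $t=1$, raise to the power $s$, multiply by $p_h^{1-s}$ and integrate. This shows that a $\mu$-smooth algorithm is $(\mu^2/2)$-zCDP.

The next lemma combines multiplicative weights [12, 11] with repeated correction of bad answers, an idea from [25, 10].

**Lemma A.1.** *Let $L,\Delta\ge1$ be integers, and consider $m=L\Delta$ queries $q:\mathcal X\to[0,1]$. Let $\nu$ be a public distribution. There is a $\mu$-smooth algorithm with*
$$\mu\le C\sqrt L\,N(\Delta)/n$$
*that has the following guarantee whenever $\mathrm{KL}(h/n\,\|\,\nu)\le L$. Except with probability $10^{-10}m^{-2}$, its output determines every $a_q=\langle q,h\rangle/n$ to within $7\alpha$.*

*Proof.* **One stage.** A stage has $K$ rounds and parameters $\beta,\gamma$. In round $t$ it holds an estimate $y^t$, determined by the transcript so far. It selects a query $q_t$ and a sign $\sigma_t$ with probability proportional to $\exp(\beta\sigma(a_q-y_q^t))$. It then updates the estimate. At the end it returns the average $\bar y$ of $y^1,\dots,y^K$.

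Write $s_t=\sigma_t(a-y^t)_{q_t}$ and
$$F(y)=\frac1\beta\ln\Big(\frac1{2m}\sum_{q,\sigma}e^{\beta\sigma(a_q-y_q)}\Big).$$
Given the past, $e^{\beta(F(y^t)-s_t)}$ has mean $1$. So $\sum_t(F(y^t)-s_t)\le\gamma K$ except with probability $e^{-\beta\gamma K}$. Outside this exceptional event, if the updates ensure $\sum_ts_t\le RK$, convexity of $F$ gives
$$\sum_q\exp\big(\beta(|a_q-\bar y_q|-R-2\gamma)\big)\le2me^{-\beta\gamma}. \tag{12}$$

**Two update rules.** The *multiplicative rule* starts from $\nu$, reweights it by $e^{\alpha\sigma_tq_t}$, and lets $y^t$ be the answers under the current distribution. By Hoeffding's lemma, each round lowers the KL divergence from $h/n$ by at least $\alpha s_t-\alpha^2/8$. So $R=2\alpha$ is valid if $K\ge L/\alpha^2$.

The *additive rule* adds $\gamma\sigma_t$ to coordinate $q_t$. Suppose that
$$\sum_q(|a_q-y_q^1|-\theta)_+^2\le\gamma^2K. \tag{13}$$
Let $y^*$ be the point nearest to $y^1$ with $\|y^*-a\|_\infty\le\theta$. Each round lowers $\|y^t-y^*\|^2$ by at least $2\gamma(s_t-\theta)-\gamma^2$. So $R=\theta+\gamma$ is valid.

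**The schedule.** Let $K_0=16^I$ be the least power of $16$ that is at least $\min\{m,L/\alpha^2\}$. Run stages $i=0,\dots,I$ with
$$K_i=16^{-i}K_0,\qquad\gamma_i=2^{-i}\alpha,\qquad\beta_i=\frac{10}{\gamma_i}\ln\frac{128m}{K_i}.$$

If $m\ge L/\alpha^2$, stage $0$ uses the multiplicative rule. Otherwise it uses the additive rule, starting from $a$ plus independent Gaussian noise of standard deviation $\alpha/10$. In that case (13) holds with $\theta=0$, except with probability $e^{-24m}$. Either way, $R_0=2\alpha$ is valid.

Each later stage uses the additive rule and starts from the previous average. Put $\theta_{i+1}=R_i+2\gamma_i$ and $R_{i+1}=\theta_{i+1}+\gamma_{i+1}$. Since $x_+^2\le e^x$, (12) implies
$$\sum_q(|a_q-\bar y_q|-\theta_{i+1})_+^2\le\gamma_i^2K_i/64=\gamma_{i+1}^2K_{i+1}.$$
This is (13) for the next stage. In the last stage $K_I=1$, and the right side of (12) is below $1$. So every final error is at most $\theta_{I+1}\le4\alpha+3\sum_{i\ge1}\gamma_i=7\alpha$.

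As $1\le K_i\le16m$, each stage fails with probability at most $(128m)^{-10}$. This gives the stated failure probability.

**Smoothness.** The output is the whole transcript, whose law makes sense for every real $h$. For $u\in\mathcal U$ we have $|\langle q,u\rangle|\le1$. One selection contributes $-\beta^2\operatorname{Var}(\sigma\langle q,u\rangle/n)\ge-\beta^2/n^2$ to the second derivative. The Gaussian step, when present, contributes at least $-100m/(\alpha n)^2$. We may therefore take
$$n^2\mu^2\le C\alpha^{-2}K_0\ln^2(128m/K_0).$$
This is at most $CL\Delta/\alpha^2$ if $\alpha^2\Delta<1$, and at most $CL\alpha^{-4}\ln^2(128\alpha^2\Delta)$ otherwise. Both bounds are at most $CL\,N(\Delta)^2$. □

*Proof of the upper bounds in Theorem 1.1.* Assign a table to *level* $j\ge0$ if its largest attribute lies in $[2^j,2^{j+1})$. Level $j$ involves only attributes up to $L_j=2^{j+1}$, and it has at most $2^kL_j\Delta_{2^j}$ cells.

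Apply Lemma A.1 to these cells, padded with zero queries. Use accuracy parameter $\alpha/7$ and the uniform distribution $\nu$ on the settings of those attributes. The smoothness parameter satisfies
$$\mu_j\le C\,2^{j/2}N_{2^j}/n. \tag{14}$$
Since $N_v$ is nonincreasing, $\sum_j\mu_j^2\le C\|N\|^2/n^2$. The failure probabilities sum to less than $0.01$, and composition finishes the proof.

If only column $v$ is protected, release the tables avoiding $v$ exactly. For the others, let $\nu$ be the empirical distribution with coordinate $v$ replaced by a uniform sign. It does not depend on column $v$, and $\nu\ge h/(2n)$. So Lemma A.1 applies with $L=1$. □

## B Going From Concentrated to Pure and Approximate Privacy

The use of a distance-penalized envelope of a transcript law, controlled by Maurey's sampling argument, follows Fitzsimons [9]. We give a version that applies to any smooth algorithm.

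**Lemma B.1.** *Let $(p_h)$ be $\mu$-smooth and let $L\ge\max\{1,\ln|\mathcal X|\}$. There is a $(32\mu\sqrt L,0)$-private algorithm that, on a database with histogram $h$, gives each event $B$ probability at most $2\sqrt{p_h(B)}+2e^{-4L}$.*

*Proof.* Put $s=\sqrt L/\mu$ and $\kappa=16L/s$. On database $D$, sample from the normalization of
$$\bar p_D=\max_{D'\in\mathcal X^n}e^{-\kappa\operatorname{dist}(D,D')}p_{D'},$$
where dist is Hamming distance. Changing one row changes $\bar p_D$ and its integral by factors of at most $e^\kappa$. So the algorithm is $(2\kappa,0)$-private. The integral is at least $1$, so it suffices to bound $\int_B\bar p_D$.

Let $Q_t=\sup_{u\in\mathcal U}p_{h+tu}$, which increases with $t$. Then $\bar p_D\le\int_0^\infty\kappa e^{-\kappa t}Q_t\,dt$.

Given $u\in\mathcal U$, draw $u_1,\dots,u_r$ independently from the vectors $e_x-e_{x'}$, each with mean $u$. Replace the $r$ summands of $rsu$ by the $su_l$, one at a time. Each replacement is a mean-zero step in $2s\mathcal U$, so smoothness gives
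$$\mathbb E\ln p_{h+s\sum_lu_l}\ge\ln p_{h+rsu}-2r\mu^2s^2.$$
There are at most $e^{2Lr}$ possible tuples, and each $p_{h+s\sum u_l}$ integrates to $1$. Hence $\int Q_{rs}\le e^{4Lr}$.

For $t\ge s$, this gives $\int Q_t\le e^{\kappa t/2}$. For $t\le s$, (11) and Hölder's inequality give $\int_BQ_t\le p_h(B)^{1-t/s}e^{\kappa t/2}$. Splitting the integral over $t$ at $s/2$ proves the lemma. □

*Proof of Theorem 1.2(a).* Use the levels of Appendix A. Apply Lemma B.1 with $L=L_j$ to each level with $2^j\le2\lambda$. By (14), these levels together satisfy pure privacy with parameter at most
$$\frac Cn\sum_{2^j\le2\lambda}2^jN_{2^j}\le\frac Cn\sum_{v\le\lambda}N_v.$$

The remaining levels together are $\rho$-zCDP with $\rho\le Cn^{-2}\sum_{v>\lambda}N_v^2$. Such levels exist only if $\lambda<d$, and then $\lambda\ge\ln(1/\delta)$. They are therefore $(\rho+2\sqrt{\rho\lambda},\delta)$-private.

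When $\epsilon n\ge CP$, each of the two parts costs at most $\epsilon/2$. The total failure probability is at most $\sum_j(2\cdot10^{-5}/L_j+2e^{-4L_j})<0.01$. □
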